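\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large\bf Estimating maximal tail dependence:\\ sharp block-size rates and rank-based consistency}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
Sun, Yang and Zitikis showed that the population target of their average block-minima estimator approaches the tail order of maximal dependence, assuming a quadrant-dependence bound and a monotone maximal path. We weaken both assumptions and prove that the limiting bias for blocks of size $m$ is $O(m^{-1})$. It is $O(m^{-2})$, with neither assumption, for every copula with a non-zero tail copula. The same holds for regularly varying paths once the block minima are capped. Both rates are sharp. We then obtain convergence rates for the estimator computed from the ranks of a mixing time series, and give a second estimator that needs no condition on the path.
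\end{quote}

\section{Introduction}

Joint extreme losses are a central concern of risk management. Their strength is usually measured by the rate at which the copula $C$ of the losses decays along the diagonal. Furman, Su and Zitikis~\cite{FSZ} observed that a rectangle $[0,x]\times[0,y]$ may carry much more probability than the square of the same area. Maximizing over such rectangles leads to the paths of maximal tail dependence (MTD) and to the tail order of maximal dependence (TOMD), denoted by $\kappa^*$.

Sun, Yang and Zitikis~\cite{SYZ20} introduced an average block-minima estimator of $\kappa^*$ for independent and identically distributed (iid) pairs whose maximal probability is an exact power. In~\cite{SYZ22} they allowed a slowly varying factor by working below a threshold $q$. Their main result \cite[Theorem~3.1]{SYZ22}, which to our knowledge is the strongest available justification of the method, concerns the expected minimum in one block of size $m$. It says that this expectation is close to $\kappa^*$ for large $m$ and small $q$, provided that the MTD path is strictly increasing and the rescaled tail distribution dominates the independence copula. No rate is given. Moreover, the theorem treats the copula and the maximal rectangle as known, and the extreme pairs as iid.

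In the present paper we strengthen this result in three ways.
\begin{enumerate}[(1)]
\item Under weaker hypotheses we bound the error for all $m$ and all small $q$. The limiting bias is $O(m^{-1})$, and this is optimal even under the original hypotheses.
\item For two broad classes of copulas we dispense with the two hypotheses and obtain the rate $m^{-2}$, which is again optimal. In one of the classes the block minima have to be capped.
\item We prove consistency, with a rate, when the margins, the copula and the rectangle are all estimated from one $\beta$-mixing sample.
\end{enumerate}
No smoothness of the copula is assumed.

\begin{note}
A related approach maximizes the tail copula~\cite{KKH}. Koike, Hofert and Tsunekawa~\cite{KHT} have proved that it agrees with the path-based one when the tail copula is non-zero. Their results concern population quantities in the case $\kappa^*=1$.
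\end{note}

Section~\ref{s:def} defines the estimators. Section~\ref{s:main} states the theorems and gives examples that show their sharpness. Section~\ref{s:end} concludes. The theorems are proved in Appendix~\ref{s:app}.

\section{Maximal paths, the tail order, and its estimators}\label{s:def}

\subsection{Maximal paths}

We regard $C$ as a cumulative distribution function (cdf) on $\mathbb R^2$. For $q\in(0,1]$, let
\[
\Pi^*(q)=\max_{x\in[q^2,1]}C(x,q^2/x),
\]
let $\varphi^*(q)$ be any maximizer, and put $\psi^*(q)=q^2/\varphi^*(q)$. The maximum is unchanged if $x$ ranges over $(0,\infty)$. In~\cite{FSZ} both $\varphi^*$ and $\psi^*$ are required to vanish at $0$, but we shall not need this.

As in~\cite{SYZ22}, our standing assumption is that $\Pi^*$ is regularly varying at $0$. Its index is the TOMD $\kappa^*$. Since $q^2\le\Pi^*(q)\le q$, we have $\kappa^*\in[1,2]$. Pointwise convergence of cdfs to a continuous cdf is uniform (P\'olya's theorem), and so
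\[
\omega(q):=\sup_{0<w\le1}\bigg|\frac{\Pi^*(qw)}{\Pi^*(q)}-w^{\kappa^*}\bigg|\to0
\quad\text{when}\quad q\downarrow0 .
\]
Conditioning on a rectangle of positive probability and rescaling gives the cdfs
\[
F_{x,y}(u,v)=\frac{C(ux,vy)}{C(x,y)},\quad u,v\in[0,1],
\qquad\text{and}\qquad F_q^*=F_{\varphi^*(q),\psi^*(q)} .
\]

For the cdf $F$ of any law on $(0,1]^2$, define the ratio
\[
\xi_F(u,v)=\frac{2\log F(u,v)}{\log u+\log v}\in[0,\infty],
\]
with $\xi_F(1,1):=2$. Let $\xi_1,\dots,\xi_m$ be the values of $\xi_{F_q^*}$ at $m$ independent pairs from $F_q^*$. For a \emph{cap} $T\in[2,\infty]$, set
\[
\kappa_T^*(m,q)=\EE\min\{T,\xi_1,\dots,\xi_m\}.
\]
The quantity $\kappa^*(m,0,q)$ of \cite[Theorem~3.1]{SYZ22} is $\kappa_\infty^*(m,q)$. A finite cap is natural because $\kappa^*\le2$, and it has no effect under the hypotheses of that theorem.

\subsection{Estimators}

Let $(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary, with continuous margins and copula $C$. From the first $n$ pairs we form the normalized ranks
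\[
u_i=\frac1n\#\{j\le n:X_j\le X_i\},\qquad v_i=\frac1n\#\{j\le n:Y_j\le Y_i\}.
\]
Let $C_n$ be their empirical cdf. Define $\Pi_n^*$, $\varphi_n^*$, $\psi_n^*$ and $F_{q,n}^*$ as above, with $C_n$ in place of $C$. The rectangle $[0,\varphi_n^*(q)]\times[0,\psi_n^*(q)]$ contains $N=n\Pi_n^*(q)$ pairs. Split them uniformly at random into groups $G_j$ of size $m$ and at most one smaller group. The average block-minima estimator is
\begin{equation}\label{est}
\widehat\kappa_T^*(m,q)=\frac1{\lceil N/m\rceil}\sum_{j=1}^{\lceil N/m\rceil}
\min\bigg\{T,\ \min_{i\in G_j}\xi_{F_{q,n}^*}\Big(\frac{u_i}{\varphi_n^*(q)},\frac{v_i}{\psi_n^*(q)}\Big)\bigg\}.
\end{equation}
For $T=\infty$ this is estimator (2.2) of~\cite{SYZ22} with $\theta=0$.

We also consider
\begin{equation}\label{est2}
\widetilde\kappa^*(q)=\log_2\frac{\Pi_n^*(q)}{\Pi_n^*(q/2)},
\end{equation}
which carries the idea of Peng's diagonal estimator~\cite{Peng} over to maximal rectangles. Either estimator may be defined arbitrarily when one of its rectangles is empty.

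\section{Justification of the estimators}\label{s:main}

Throughout, $h(\delta)=\delta\log(e/\delta)$ for $\delta\in(0,1]$, and $h(0)=0$.

\subsection{The bias of block minima}

We replace the bound $F_q^*(u,v)\ge uv$ of~\cite{SYZ22} by
\begin{equation}\label{B}
F_q^*(u,v)\ge(uv)^b\quad\text{for all } u,v\in[0,1] \text{ and } q\in(0,q_0],
\end{equation}
where $b\ge1$ and $q_0\in(0,1]$ are arbitrary.

\begin{theorem}\label{t:1}
Let bound~\eqref{B} hold, and let $\varphi^*$ and $\psi^*$ be non-decreasing on $(0,q_0]$. There is a constant $K$, depending only on $b$, such that
\[
-Km\,h(\omega(q))\le\kappa_T^*(m,q)-\kappa^*\le K\Big(\frac1m+\omega(q)\Big)
\]
for all $m\ge1$, $q\in(0,q_0]$ and $T\in[2,\infty]$.
\end{theorem}

Thus every limit point of $\kappa_\infty^*(m,q)$ as $q\downarrow0$ lies in $[\kappa^*,\kappa^*+K/m]$. The case $b=1$ implies \cite[Theorem~3.1]{SYZ22}.

The next theorem needs neither monotonicity nor bound~\eqref{B}. It applies under either of the following conditions.
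\begin{enumerate}
\item[(R)] The function $\varphi^*$ is regularly varying at $0$ with index $\alpha\in(0,2)$.
\item[(TC)] The tail copula $\Lambda(x,y)=\lim_{t\downarrow0}C(tx,ty)/t$ exists and is not identically zero. In this case we put $\alpha=1$.
\end{enumerate}
For instance, Gaussian copulas with positive correlation satisfy (R), as they have $\varphi^*(q)=q$~\cite{FKSZ}. Under (TC) the standing assumption is automatic, because $\Pi^*(q)/q$ has a positive limit \cite[Theorem~1]{KHT}. Put
\[
\omega_\alpha(q)=\max\Big\{\omega(q),\ \sup_{0<w\le1}\big|F_q^*(w^\alpha,w^{2-\alpha})-w^{\kappa^*}\big|\Big\}.
\]

\begin{theorem}\label{t:2}
Let {\rm(R)} or {\rm(TC)} hold. Then $\omega_\alpha(q)\to0$ when $q\downarrow0$. For every $T\in[2,\infty)$ there is a constant $K$, depending only on $\alpha$ and $T$, such that
\[
-Km\,h(\omega_\alpha(q))\le\kappa_T^*(m,q)-\kappa^*\le K\Big(\frac1{m^2}+\omega_\alpha(q)\Big)
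\]
for all $m\ge1$ and $q\in(0,1]$. Under bound~\eqref{B}, the same is true for $T=\infty$ and $q\le q_0$, with $K$ depending only on $\alpha$ and $b$. Condition {\rm(TC)} implies bound~\eqref{B} with $q_0=1$ and some $b$.
\end{theorem}

\subsection{Estimation from the ranks of a time series}

Both theorems come from a fact about arbitrary cdfs, which we can also apply to empirical ones. It involves the \emph{envelope bound}
\begin{equation}\label{env}
F(u,v)\le(uv)^{\kappa^*/2}+\delta
\end{equation}
and one of two \emph{ridge bounds}, indexed by $p\in\{1,2\}$:
\begin{align}
p=1:&\qquad F\big(uf(w),vg(w)\big)\ge(uv)^bw^{\kappa^*}-\delta,\label{r1}\\
p=2:&\qquad F(w^\alpha,w^{2-\alpha})\ge w^{\kappa^*}-\delta.\label{r2}
\end{align}
The bounds are required for all $u,v,w\in(0,1]$. The parameter $b\ge1$, or $\alpha\in(0,2)$, is fixed. In~\eqref{r1}, $f,g:(0,1]\to(0,1]$ are some non-decreasing functions, which may depend on $F$, with $f(w)g(w)=w^2$.

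Let $d_p(F)$ be the infimum of those $\delta>0$ for which the envelope bound and the $p$th ridge bound hold. The estimated rectangle is only nearly maximal for $C$, so for $\eta\in[0,1)$ we define
\[
\Delta_p(q,\eta)=\sup\big\{d_p(F_{x,y}):x,y>0,\ xy=q^2,\ C(x,y)\ge(1-\eta)\Pi^*(q)\big\}.
\]
One way of controlling it is the following identifiability condition.
\begin{enumerate}
\item[(I)] If $q_j\to0$ and $C(x_j,q_j^2/x_j)/\Pi^*(q_j)\to1$, then $x_j/\varphi^*(q_j)\to1$.
\end{enumerate}

Let $\beta(l)$ be the total variation distance between the joint law of $(X_i,Y_i)_{i\le0}$ and $(X_i,Y_i)_{i\ge l}$ and the product of their laws. We take thresholds $q_n\to0$ and integers $l_n\ge1$ such that
\begin{equation}\label{seq}
k_n:=n\Pi^*(q_n)\to\infty,\qquad \frac{n\beta(l_n)}{l_n}\to0,\qquad
\eps_n:=72\sqrt{\frac{l_n\log(k_n\log n)}{k_n}}\to0 .
\end{equation}
For iid data we take $l_n=1$, and \eqref{seq} reduces to $k_n/\log\log n\to\infty$. Put
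\[
\omega_n=\omega(q_ne^{\eps_n}),\qquad
\delta_n=\eps_n+\omega_n+\Delta_p\big(q_ne^{\eps_n},\,\omega_n+6\eps_n\big).
\]

\begin{theorem}\label{t:3}
Let conditions~\eqref{seq} hold.
\begin{enumerate}[\rm(1)]
\item We have $\delta_n\to0$ in each of the following cases: $p=1$, under {\rm(I)} and the hypotheses of Theorem~\ref{t:1}; $p=2$, under {\rm(I)} and {\rm(R)}; $p=2$, under {\rm(TC)} alone.
\item Suppose that $\delta_n\to0$ and $m_nh(\delta_n)\to0$, and let $T\in[2,\infty)$. There are a constant $K$ and events $\Omega_n$ with $\PP(\Omega_n)\to1$ such that, for all large $n$,
\[
\EE\big[\,|\widehat\kappa_T^*(m_n,q_n)-\kappa^*|\,\mathbf 1_{\Omega_n}\big]\le K\big(m_n^{-p}+m_nh(\delta_n)\big).
\]
In particular, the estimator is consistent if $m_n\to\infty$.
\item If, in addition, $m_n/\log k_n\to\infty$, then no cap is needed:
\[
\widehat\kappa_\infty^*(m_n,q_n)-\kappa^*=O_{\PP}\big(m_n^{-p}+m_nh(\delta_n)\big).
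\]
\end{enumerate}
\end{theorem}

Example~\ref{e:jump} below shows that block minima need some condition on the path. Estimator~\eqref{est2} does not.

\begin{theorem}\label{t:4}
Let conditions~\eqref{seq} hold. For every copula with regularly varying $\Pi^*$,
\[
\widetilde\kappa^*(q_n)-\kappa^*=O_{\PP}(\eps_n+\omega_n)=o_{\PP}(1).
\]
\end{theorem}

\subsection{Insights into the rates and assumptions: five examples}

\begin{example}[Extreme-value copulas]
Let $C(u,v)=\exp\{-A(-\log u,-\log v)\}$ be an extreme-value copula, such as the Marshall-Olkin or Gumbel copula. The function $A$ is convex and homogeneous of order one, with $A(1,0)=A(0,1)=1$. Hence $A(\alpha,2-\alpha)$ attains its minimum at some $\alpha\in(0,2)$. This minimum is $\kappa^*$, and $\omega\equiv0$. Subadditivity of $A$ gives $F_{x,y}\ge C$, so every $F_{x,y}$ satisfies~\eqref{r2} with $\delta=0$. By bound~\eqref{near} below, $\Delta_2(q,\eta)\le2\eta$ for $\eta\le1/2$, and thus $\delta_n\le13\eps_n$ for large $n$.

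Suppose that $\beta(l)$ decays geometrically and $q_n=n^{-c}$ with $0<c<1/\kappa^*$. Take $l_n$ to be a large multiple of $\log n$ and $m_n=\lceil k_n^{1/6}\rceil$. Then the uncapped estimator has error $O_{\PP}(k_n^{-1/3}\log^2n)$.
\end{example}

The next three examples use the following observation. Suppose that~\eqref{B} holds and that $F_{q_j}^*$ converges pointwise to a continuous cdf $F$ which is positive on $(0,1]^2$. Then the ratios are bounded by $2b$ and converge to $\xi_F$ locally uniformly on $(0,1)^2$, a set of $F$-probability one. Consequently, $\kappa_\infty^*(m,q_j)$ converges to the expected minimum of $m$ independent ratios under $F$. From now on, $a=\kappa^*/2$.

\begin{example}[The rate $m^{-2}$ is sharp]
Consider the generalized Clayton copula
\[
C(u,v)=u^{\gamma_1/\gamma}\big(u^{-1/\gamma}+v^{-1/\gamma_0}-1\big)^{-\gamma_0},
\qquad\gamma_0>0,\quad\gamma_1\ge0,\quad\gamma=\gamma_0+\gamma_1 .
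\]
By \cite[Example~3.2]{SYZ22}, it satisfies~\eqref{B} with $b=1$, it has $a=\gamma/(\gamma+\gamma_0)$, and
\[
F_q^*(u,v)\to F(u,v)=u^{\gamma_1/\gamma}\big((1-a)u^{-1/\gamma}+av^{-1/\gamma_0}\big)^{-\gamma_0}.
\]
The path solves $\gamma(\varphi^*)^{-1/\gamma}-\gamma_1=\gamma_0(\psi^*)^{-1/\gamma_0}$, so (R) holds with $\alpha=\kappa^*$. We claim that
\begin{equation}\label{gc}
\lim_{m\to\infty}m^2\lim_{q\downarrow0}\big(\kappa_\infty^*(m,q)-\kappa^*\big)
=\frac{2\gamma^2(\gamma+\gamma_0)}{\pi(\gamma^2+\gamma_0)^2}.
\end{equation}

In the coordinates $r=-a\log(uv)$ and $t=\gamma_0^{-1}\log v-\gamma^{-1}\log u$, we have $F=e^{-r-\phi(t)}$ and $\xi_F=\kappa^*(1+\phi(t)/r)$, where
\[
\phi(t)=\gamma_0\big\{\log\big((1-a)e^t+a\big)-(1-a)t\big\}.
\]
The function $\phi$ is convex, $\phi'$ and $\phi''$ are bounded, $\phi(0)=\phi'(0)=0$, and $\phi''(0)=\gamma(1-a)^2$. The density of $(r,t)$ is
\[
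\gamma^{-1}e^{-r-\phi(t)}\big\{(a\gamma+\phi'(t))(a\gamma_0-\phi'(t))+\phi''(t)\big\}
\]
on an open cone containing the ray $\{r>0,\,t=0\}$. It is $O(e^{-r})$, and on this ray it equals $(1-a)(a\gamma+1-a)e^{-r}$. The interval $\{\phi\le z\}$ has length $O(\sqrt z+z)$, and the length is asymptotic to $2\sqrt{2z/\phi''(0)}$ when $z\downarrow0$. Dominated convergence gives
\[
\PP\big(\xi_F\le\kappa^*(1+z)\big)\sim c\sqrt z,\qquad c=(a\gamma+1-a)\sqrt{2\pi/\gamma}.
\]
As $\xi_F$ is bounded, a second application of dominated convergence gives
\[
m^2\kappa^*\int_0^\infty\PP\big(\xi_F>\kappa^*(1+z)\big)^m\dd z
\to\kappa^*\int_0^\infty e^{-c\sqrt z}\dd z=\frac{2\kappa^*}{c^2},
\]
which is~\eqref{gc}.
\end{example}

For the remaining examples, fix any $\kappa^*\in(1,2)$. Let $\nu$ be a measure on $(0,1/2]^2$ whose margins $\nu_1,\nu_2$ have densities at most $1$. It extends to a copula: with $\mathcal L$ the Lebesgue measure on $(0,1/2]$ and $\mathcal U$ the uniform law on $(1/2,1]$, take
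\[
\nu+(\mathcal L-\nu_1)\otimes\mathcal U+\mathcal U\otimes(\mathcal L-\nu_2)+\nu\big((0,1/2]^2\big)\,\mathcal U\otimes\mathcal U .
\]
Outside $[0,1/2]^2$ we have $C(u,v)\le2uv$. Our maximal probabilities will be of order $q^{\kappa^*}\gg q^2$, so only $\nu$ matters for small $q$.

In the next two examples, $\nu$ is a mixture of the uniform laws on $(0,e^{-s}]\times(0,e^{-t}]$ with weights $ce^{-a(s+t)}\mu(\mathrm ds,\mathrm dt)$. Here $\mu$ is a measure of polynomial growth on $[1,\infty)^2$, on whose support $s/t\to1$ at infinity. Since $a>1/2$, the integral $\int e^{\max\{s,t\}-a(s+t)}\dd\mu$ is finite. Thus the marginal densities are at most $1$ for small $c>0$. Each component has a cdf $H$ with $H(ux,vy)\ge uvH(x,y)$ for $u,v\in[0,1]$, so \eqref{B} holds with $b=1$ for small $q_0$. With $\chi(t)=e^{at-\max\{t,0\}}$, we have, for $x,y\ge\log2$,
\[
C(e^{-x},e^{-y})=ce^{-a(x+y)}\Sigma(x,y),\qquad
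\Sigma(x,y):=\int\chi(x-s)\chi(y-t)\,\mu(\mathrm ds,\mathrm dt).
\]

\begin{example}[The rate $m^{-1}$ is sharp]\label{e:flat}
Define $y(r)$, $r\ge2$, by $y(2)=1$, with slope $1/(j+1)$ on $[4^j-j,4^j+j]$ for $j\ge1$ and slope $1/2$ elsewhere. Put $x(r)=r-y(r)$, and let $\mu$ be the image of the Lebesgue measure under $r\mapsto(x(r),y(r))$.

We have $\chi(s)\chi(t)\le\chi(s+t)$, with equality if and only if $st\ge0$. Hence, on the line $x+y=r>2$,
\[
\Sigma(x,y)\le\int_2^\infty\chi(r-s)\dd s,
\]
with equality exactly at $(x(r),y(r))$. The integral has a finite positive limit when $r\to\infty$. So $\Pi^*$ has index $\kappa^*$, and near $0$ the MTD path is unique and strictly increasing in both coordinates.

Let $q_j^2=\exp(-4^j)$. For every fixed $s$, we have $y(4^j+s)-y(4^j)\to0$. Dominated convergence therefore gives
\[
F_{q_j}^*(e^{-x},e^{-y})\to e^{-a(x+y)}\chi(y)=e^{-ax-y},\qquad x,y\ge0 .
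\]
Under the limit, $E_1=-a\log U$ and $E_2=-\log V$ are independent standard exponentials. The ratio equals $\kappa^*/(1-(1-a)W)\ge\kappa^*(1+(1-a)W)$, where $W=E_2/(E_1+E_2)$ is uniform on $(0,1)$. Thus, for all $m\ge1$,
\[
\limsup_{q\downarrow0}\kappa_\infty^*(m,q)-\kappa^*\ge\frac{\kappa^*(2-\kappa^*)}{2(m+1)} .
\]
\end{example}

\begin{note}
The last display of \cite[Appendix~A.1]{SYZ22} bounds $C(\varphi^*(s),\psi^*(t))$ by $\Pi^*(\sqrt{st})$. This is justified when $\varphi^*(s)/s=\varphi^*(t)/t$, but not in general. In Example~\ref{e:flat}, the probability of the box used there tends to $0$ along $q_j$. Step~3 in the proof of Lemma~\ref{l:1} handles such nearly flat paths, so the theorem of~\cite{SYZ22} does hold for them.
\end{note}

\begin{example}[Bound~\eqref{B} alone does not suffice]\label{e:jump}
Let $\mu$ put unit masses at the points
\[
\mathbf z_j=(1+j^{3/4}+t_j,\ 1+j^{3/4}-t_j),\qquad t_j\in[0,j^{5/8}],\quad j\ge1.
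\]
Only $O(j^{3/8})$ indices $i<j$ satisfy $j^{3/4}-i^{3/4}<j^{1/8}$. For large $j$ we can therefore choose $t_j$, inductively, at distance at least $j^{1/8}$ from all the corresponding $t_i$. Then $\mathbf z_j$ is at distance at least $j^{1/8}$ from all earlier points.

Since the separation tends to infinity and $\chi(t)\le e^{-(1-a)|t|}$, the points other than the one nearest to $(x,y)$ contribute $o(1)$ to $\Sigma(x,y)$, uniformly as $x+y\to\infty$. Also, $\chi(0)=1$, and the gaps between the coordinate sums of the $\mathbf z_j$ tend to $0$. Hence the maximum of $\Sigma$ on the line $x+y=r$ tends to $1$, and every maximizer is within $o(1)$ of some $\mathbf z_j$. It follows that $\Pi^*(q)\sim cq^{\kappa^*}$ and
\[
F_q^*(e^{-x},e^{-y})\to e^{-a(x+y)}\chi(x)\chi(y)=e^{-x-y},\qquad x,y\ge0.
\]
So $\kappa_\infty^*(m,q)\to2\ne\kappa^*$ for every $m$, although $F_q^*(u,v)\ge uv$.
\end{example}

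\begin{example}[Without bound~\eqref{B}, the cap is needed]
Let $\nu$ live on the diagonal, with $\nu((0,u]^2)=Q(u)$. Start with $Q(u)=u^{\kappa^*}/2$. For $j\ge2$ and $q_j=4^{-j}$, modify $Q$ on $[q_j(1-1/j)^{1/\kappa^*},q_j]$ so that it is first constant and then has slope $1$, keeping its values at the endpoints. Then $\Pi^*(q)=Q(q)\sim q^{\kappa^*}/2$ for small $q$, with the path $\varphi^*(q)=\psi^*(q)=q$. This path is strictly increasing and satisfies (R).

A pair conditioned on $[0,q_j]^2$ falls on the last steep piece with probability $1/j$. At a point $(q_j-z,q_j-z)$ of this piece, Bernoulli's inequality shows that the ratio is
\[
\frac{\log(1-z/Q(q_j))}{\log(1-z/q_j)}\ge\frac{q_j}{Q(q_j)}=2\cdot4^{j(\kappa^*-1)}.
\]
Thus $\kappa_\infty^*(m,q_j)\ge2j^{-m}4^{j(\kappa^*-1)}\to\infty$ for every $m$.
\end{example}

\section{Conclusion}\label{s:end}

The worst-case limiting bias of block minima has order $m^{-1}$ under the hypotheses of~\cite{SYZ22}, and also under our weaker ones. It has order $m^{-2}$ when there is a non-zero tail copula or, after capping, when the path is regularly varying. The same terms appear in the error bound for the rank-based estimator from a mixing time series, and estimator~\eqref{est2} is consistent with no condition on the path. We do not claim that the terms of the form $m\,h(\cdot)$ are optimal, and we have not derived limit distributions.

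\appendix

\section{Technicalities}\label{s:app}

Applying inclusion-exclusion to a box with two corners on the MTD path is an idea of~\cite{SYZ20,SYZ22}, where it shows that the box has positive probability. We also read the identity in the opposite direction: inside a box of small probability, the cdf must be close to its envelope. This is what yields the rates.

\subsection{Two lemmas}

\begin{lemma}\label{l:1}
Let $(U,V)$ take values in $(0,1]^2$. Suppose that its cdf $F$ satisfies the envelope bound and the $p$th ridge bound with some $\delta\in(0,1]$. Put $\xi=\xi_F(U,V)$ and $R=-a\log(UV)$. There are positive constants $c_0,\lambda_0,K_0$, depending only on $b$ if $p=1$ and only on $\alpha$ if $p=2$, such that
\begin{gather}
\PP(\xi\le\kappa^*+K_0\lambda)\ge c_0\lambda^{1/p}\quad\text{whenever}\quad\delta\le\lambda\le\lambda_0,\label{mass}\\
\PP(R<r)\le r+\delta\quad\text{for all}\quad r>0,\label{corner}\\
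\EE(\kappa^*-\xi)_+\le K_0h(\delta).\label{low}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathbf Z=(Z_1,Z_2)=(-a\log U,-a\log V)$. For $x,y\ge0$, put
\[
S(x,y)=\PP(Z_1\ge x,Z_2\ge y),\qquad D(x,y)=e^{-x-y}-S(x,y).
\]
Then $R=Z_1+Z_2$, and $\xi=-\kappa^*\log S(\mathbf Z)/R$ when $R>0$. If $p=2$, set $f(w)=w^\alpha$ and $g(w)=w^{2-\alpha}$. In both cases define
\[
x(r)=-a\log f(e^{-r/\kappa^*}),\qquad y(r)=-a\log g(e^{-r/\kappa^*}),\qquad r\ge0.
\]
These functions are non-negative and non-decreasing. They sum to $r$ and are therefore continuous. The hypotheses give
\begin{equation}\label{D}
D\ge-\delta\quad\text{everywhere},\qquad D(x(r),y(r))\le\delta\quad\text{for all } r\ge0.
\end{equation}
If $p=1$, then, since $a\ge1/2$, they also give
\begin{equation}\label{grow}
S(x(r)+s,y(r)+t)\ge e^{-r-2b(s+t)}-\delta,\qquad r,s,t\ge0 .
\end{equation}
In Steps 1--4 we assume $\delta\le\lambda\le\lambda_0$, with $\lambda_0$ sufficiently small.

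\medskip\noindent\emph{Step 1: boxes on the path.}
For $s\le t$, let $B(s,t)=[x(s),x(t))\times[y(s),y(t))$ and
\[
M(s,t)=\PP(\mathbf Z\in B(s,t)),\qquad M_0(s,t)=\iint_{B(s,t)}e^{-x-y}\dd x\dd y .
\]
Inclusion-exclusion gives
\begin{multline}\label{ie}
M(s,t)=M_0(s,t)-D(x(s),y(s))-D(x(t),y(t))\\+D(x(s),y(t))+D(x(t),y(s)).
\end{multline}
By~\eqref{D}, this implies $M\ge M_0-4\delta$. It also implies that each of the last two terms of~\eqref{ie} is at most $M(s,t)+3\delta$.

Every point of $B(s,t)$ has the form $(x(s'),y(t'))$ with $s',t'\in[s,t]$. Applying the last observation to the sub-box between $s'$ and $t'$, we obtain
\begin{equation}\label{inside}
D\le M(s,t)+3\delta\quad\text{on}\quad B(s,t).
\end{equation}
Furthermore, for $s\le s'\le t$,
\begin{equation}\label{cont}
M(s,t)-M(s',t)\le S(x(s),y(s))-S(x(s'),y(s'))\le s'-s+2\delta .
\end{equation}

Suppose that $M_0(s,t)\ge5\lambda$. Then $M(s,t)\ge\lambda$, while $M(t,t)=0$. Take a grid from $s$ to $t$ with mesh at most $\lambda$, and let $s'$ be its last point with $M(s',t)\ge\lambda$. Bound~\eqref{cont} gives $M(s',t)\le4\lambda$. Applying~\eqref{inside} to $B(s',t)$, we conclude that
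\begin{equation}\label{key}
M_0(s,t)\ge5\lambda\quad\Longrightarrow\quad
\PP\big(\mathbf Z\in B(s,t),\ D(\mathbf Z)\le7\lambda\big)\ge\lambda .
\end{equation}

In the next two steps we find constants $L\ge2$, $K_1$ and $c_0$ such that
\begin{equation}\label{goal}
\PP\big(1\le R\le L+1,\ D(\mathbf Z)\le K_1\lambda\big)\ge c_0\lambda^{1/p}.
\end{equation}

\medskip\noindent\emph{Step 2: the case $p=2$.}
Take $L=2$. For $1\le s\le t\le2$, we have $M_0(s,t)\ge c(t-s)^2$ with $c=\alpha(2-\alpha)/(4e^2)$. If $\lambda\le c/5$, then $[1,2]$ contains at least $\frac12\sqrt{c/(5\lambda)}$ non-overlapping intervals of length $\sqrt{5\lambda/c}$. Their boxes are disjoint, and \eqref{key} applies to each of them. Summing gives~\eqref{goal}.

\medskip\noindent\emph{Step 3: the case $p=1$.}
Take $L=1+2\log(4b)$, and put $\bar x=x(L)-x(1)$ and $\bar y=y(L)-y(1)$. By symmetry, we may assume that $\bar x\ge\log(4b)$. Let $\eta=60\lambda\le1$. If $\bar y\ge\eta$, then
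\[
M_0(1,L)=e^{-1}(1-e^{-\bar x})(1-e^{-\bar y})\ge\frac{\eta}{4e}\ge5\lambda,
\]
and \eqref{key} gives~\eqref{goal}.

If $\bar y<\eta$, we thicken the box to $B'=[x(1),x(L))\times[y(1),y(L)+\eta)$, whose height is $z=\bar y+\eta$. Use \eqref{grow} at its top-right corner and \eqref{D} at the other three. Since $1-e^{-2bz}\le2b(1-e^{-z})$, we obtain
\begin{align*}
\PP(\mathbf Z\in B')
&\ge e^{-1}\big(1-e^{-\bar x}-e^{-z}+e^{-\bar x-2bz}\big)-4\delta\\
&\ge e^{-1}(1-e^{-z})(1-2be^{-\bar x})-4\delta
\ge\frac{\eta}{4e}-4\lambda\ge\lambda .
\end{align*}
A point $(x,y)\in B'$ has $x=x(r)$ for some $r\in[1,L]$, and then $y(r)-\eta\le y\le y(r)+2\eta$. By~\eqref{grow},
\[
D(x,y)\le e^{-r+\eta}-e^{-r-4b\eta}+\delta\le(4b+1)\eta+\lambda .
\]
Also, $1\le x+y\le L+1$. This proves~\eqref{goal}.

\medskip\noindent\emph{Step 4: proof of~\eqref{mass}.}
Let $K_1e^{L+1}\lambda_0\le1/2$. On the event in~\eqref{goal}, we have $S(\mathbf Z)\ge e^{-R}(1-K_1e^{L+1}\lambda)$ and $R\ge1$. Hence $\xi\le\kappa^*+4K_1e^{L+1}\lambda$ on this event.

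\medskip\noindent\emph{Step 5: proofs of~\eqref{corner} and~\eqref{low}.}
Bound~\eqref{corner} follows from $\PP(R\ge r)\ge S(x(r),y(r))\ge e^{-r}-\delta$. Next, $S(\mathbf Z)\le e^{-R}(1+\delta e^R)$, and so
\[
(\kappa^*-\xi)_+\le2\Theta,\qquad\Theta:=\min\{1,\delta e^R/R\},
\]
with $\Theta=1$ when $R=0$. By~\eqref{corner},
\[
\EE\big[\Theta\mathbf 1\{R<1\}\big]\le\int_0^1\PP(R<e\delta/z)\dd z
\le\delta+\int_0^1\min\{1,e\delta/z\}\dd z\le4h(\delta).
\]
Let $J=\lceil\log(e/\delta)\rceil$. For integers $1\le j\le J$, we have $\delta\le e^{2-j}$ and thus
\[
\PP(R\ge j)\le\sum_{i=0}^{j-1}S(i,j-1-i)\le j(e^{1-j}+\delta)\le11je^{-j}.
\]
Therefore,
\[
\EE\big[\Theta\mathbf 1\{R\ge1\}\big]\le\sum_{j=1}^{J-1}\frac{\delta e^{j+1}}{j}\,11je^{-j}+11Je^{-J}
\le11eJ\delta\le22e\,h(\delta).
\]
This proves~\eqref{low} and completes the proof of the lemma.
\end{proof}

\begin{lemma}\label{l:2}
Let $F$ be as in Lemma~\ref{l:1}. Let $\xi_1,\dots,\xi_m$ be the ratios at $m$ pairs drawn from $F$ independently or, if $F$ is an empirical cdf, without replacement. For $T\in[2,\infty)$, put $\zeta=\min\{T,\xi_1,\dots,\xi_m\}$. Then
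\[
\EE(\zeta-\kappa^*)_+\le K(m^{-p}+\delta),\qquad\EE(\kappa^*-\zeta)_+\le Km\,h(\delta),
\]
where $K$ depends only on $T$ and on $b$ or $\alpha$.
\end{lemma}

\begin{proof}
Under either sampling scheme, all $m$ draws miss a set of probability $s$ with probability at most $(1-s)^m\le e^{-ms}$. If $\delta\le\lambda_0$, bound~\eqref{mass} therefore gives
\[
\EE(\zeta-\kappa^*)_+\le K_0\delta+K_0\int_0^\infty e^{-c_0m\lambda^{1/p}}\dd\lambda+Te^{-c_0m\lambda_0^{1/p}}
\le K(\delta+m^{-p}).
\]
If $\delta>\lambda_0$, use $\zeta\le T\le T\delta/\lambda_0$. Finally, $T\ge\kappa^*$ implies $(\kappa^*-\zeta)_+\le\sum_i(\kappa^*-\xi_i)_+$, and \eqref{low} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}

If $xy=q^2$ and $C(x,y)\ge(1-\eta)\Pi^*(q)$ with $0\le\eta\le1/2$, then
\begin{equation}\label{near}
F_{x,y}(u,v)\le\frac{\Pi^*(q\sqrt{uv})}{(1-\eta)\Pi^*(q)}\le(uv)^{\kappa^*/2}+\omega(q)+2\eta .
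\end{equation}
In particular, $F_q^*$ satisfies the envelope bound with $\delta=\omega(q)$. With $f(w)=\varphi^*(qw)/\varphi^*(q)$ and $g(w)=\psi^*(qw)/\psi^*(q)$, bound~\eqref{B} at the level $qw$ gives
\[
F_q^*\big(uf(w),vg(w)\big)=F_{qw}^*(u,v)\frac{\Pi^*(qw)}{\Pi^*(q)}\ge(uv)^bw^{\kappa^*}-\omega(q),
\]
which is~\eqref{r1}. Bound~\eqref{B} also says that the ratios are at most $2b$. Hence $\kappa_2^*(m,q)\le\kappa_T^*(m,q)\le\kappa_{2b}^*(m,q)$ for all $T\in[2,\infty]$. Apply Lemma~\ref{l:2} with $p=1$ and $\delta=\omega(q)$, or with $\delta\downarrow0$ if $\omega(q)=0$.\qed

\subsection{Proof of Theorem~\ref{t:2}}

The cdf $F_q^*$ satisfies \eqref{env} and \eqref{r2} with $\delta=\omega_\alpha(q)$. Lemma~\ref{l:2} with $p=2$ gives the inequalities for finite $T$. Under~\eqref{B}, we have $\kappa_\infty^*(m,q)=\kappa_{2b}^*(m,q)$. It remains to show that $\omega_\alpha(q)\to0$ and that (TC) implies~\eqref{B}.

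Assume (R), and let $0<w'<w\le1$. For small $q$, we have $\varphi^*(qw')\le w^\alpha\varphi^*(q)$ and $\psi^*(qw')\le w^{2-\alpha}\psi^*(q)$. Thus
\[
\frac{\Pi^*(qw')}{\Pi^*(q)}\le F_q^*(w^\alpha,w^{2-\alpha})\le\frac{\Pi^*(qw)}{\Pi^*(q)} .
\]
Letting $q\downarrow0$ and then $w'\uparrow w$ shows that the middle term tends to $w^{\kappa^*}$. The convergence is uniform in $w$ by P\'olya's theorem.

Assume (TC). Homogeneity and monotonicity of $\Lambda$ give $\Lambda(1,1)>0$. So $C(t,t)\ge ct$ on $(0,1]$ for some $c\in(0,1]$, and $\kappa^*=1$. We localize the rectangles as in~\cite{KHT}. If $xy=q^2$ and $C(x,y)\ge\Pi^*(q)/2$, then $\min\{x,y\}\ge C(x,y)\ge cq/2$, so $x/q$ and $y/q$ lie in $[c/2,2/c]$. The functions $C(q\,\cdot,q\,\cdot)/q$ are $1$-Lipschitz in each argument, and so they converge to $\Lambda$ uniformly on $[0,2/c]^2$. By homogeneity of $\Lambda$,
\begin{equation}\label{tc}
\sup_{0<w\le1}|F_{x,y}(w,w)-w|\to0\quad\text{when}\quad q\downarrow0,
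\end{equation}
uniformly over all such $(x,y)$. In particular, $\omega_1(q)\to0$.

Finally, let $t=-\log(uv)$. The localization and the Lipschitz property give, for all $q\in(0,1]$,
\[
F_q^*(u,v)\ge\frac{c^2}2e^{-t},\qquad1-F_q^*(u,v)\le\frac4{c^2}(2-u-v)\le\frac{4t}{c^2}.
\]
If $t\le c^2/8$, the second bound gives $-\log F_q^*(u,v)\le8t/c^2$. Otherwise, the first gives $-\log F_q^*(u,v)\le\{1+8c^{-2}\log(2/c^2)\}t$. Hence \eqref{B} holds.\qed

\subsection{The empirical copula below a hyperbola}

In the rest of the appendix we drop the index $n$ from $q_n,k_n,l_n,m_n,\eps_n$ and write $\rho=\Pi^*(q)$.

\begin{lemma}\label{l:3}
Under conditions~\eqref{seq}, there are events $\Omega_n$, determined by the data and with $\PP(\Omega_n)\to1$, on which, for all large $n$,
\begin{equation}\label{sand}
C(ue^{-\eps},ve^{-\eps})-\eps\rho\le C_n(u,v)\le C(ue^{\eps},ve^{\eps})+\eps\rho
\end{equation}
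for all $u,v>0$ with $uv\le q^2$. Consequently, on $\Omega_n$,
\begin{equation}\label{sand2}
\Pi^*(te^{-\eps})-\eps\rho\le\Pi_n^*(t)\le\Pi^*(te^{\eps})+\eps\rho,\qquad0<t\le q .
\end{equation}
\end{lemma}

\begin{proof}
Let $(U_i,V_i)$ be the data transformed by their true marginal cdfs, and let $H_n$ be the empirical cdf of these pairs. Almost surely, $u_i=H_n(U_i,\infty)$ and $v_i=H_n(\infty,V_i)$. Put $\tau=\eps/12$ and
\[
\sigma_j(s)=(s+\rho)e^{j\tau}-\rho,\qquad j\in\mathbb Z .
\]
These maps are increasing, and $\sigma_i\circ\sigma_j=\sigma_{i+j}$. Let $\Omega_n$ be the event that
\begin{equation}\label{grid}
|H_n(s,t)-C(s,t)|\le\tau\big(C(s,t)+\rho\big)\quad\text{for all}\quad s,t\in\{\sigma_j(0):j\ge0\}.
\end{equation}
All arguments exceeding $1$ give the same values. Since $\rho\ge1/n$ and $\tau^{-2}\le k$ for large $n$, there are only $O(k\log^2n)$ distinct conditions.

We use the standard independent-block argument~\cite{Yu}. Split the sample into consecutive blocks of length $l$, the last possibly shorter. By the definition of $\beta$ and induction, the joint law of the odd blocks is within total variation distance $n\beta(l)/l$ of the product of their laws. The same holds for the even blocks.

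Fix $(s,t)$ and put $A=n(C(s,t)+\rho)\ge k$. The number of pairs of a block that fall in $[0,s]\times[0,t]$ lies in $[0,l]$, so the variances of these counts sum to at most $lA$. For independent blocks, Bernstein's inequality shows that the centred sum over the odd blocks, or over the even ones, exceeds $\tau A/2$ in absolute value with probability at most
\[
2\exp\Big(-\frac{\tau^2A^2/4}{2lA+l\tau A/3}\Big)\le2\exp\Big(-\frac{\tau^2k}{12l}\Big)=\frac2{(k\log n)^3}.
\]
Taking the union over the grid and then returning to the dependent blocks, we obtain
\[
\PP(\Omega_n^c)\le\frac{2n\beta(l)}l+O\Big(\frac1{k^2\log n}\Big)\to0 .
\]

On $\Omega_n$, we have $\sigma_{-2}(C)\le H_n\le\sigma_1(C)$ at the grid points. By monotonicity,
\[
\sigma_{-2}\big(C(\sigma_{-1}s,\sigma_{-1}t)\big)\le H_n(s,t)\le\sigma_1\big(C(\sigma_1s,\sigma_1t)\big),\qquad s,t\ge0 .
\]
The lower bound is trivially true if $s$ or $t$ is negative. Letting one argument tend to infinity gives $\sigma_{-3}U_i\le u_i\le\sigma_2U_i$, and likewise for $v_i$. Hence $H_n(\sigma_{-2}u,\sigma_{-2}v)\le C_n(u,v)\le H_n(\sigma_3u,\sigma_3v)$, and so
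\[
\sigma_{-2}\big(C(\sigma_{-3}u,\sigma_{-3}v)\big)\le C_n(u,v)\le\sigma_1\big(C(\sigma_4u,\sigma_4v)\big).
\]

Now let $uv\le q^2$. Then $C(u,v)\le\rho$ and, for large $n$, $C(ue^{4\tau},ve^{4\tau})\le\Pi^*(qe^{4\tau})\le2\rho$. Since $C$ is $1$-Lipschitz in each argument, the last display gives
\[
C(ue^{-3\tau},ve^{-3\tau})-10\tau\rho\le C_n(u,v)\le C(ue^{4\tau},ve^{4\tau})+(11+o(1))\tau\rho ,
\]
uniformly in $u$ and $v$. This implies~\eqref{sand}. Maximizing over $uv=t^2$ gives~\eqref{sand2}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:3}}

We first note that the ridge bounds are stable. Suppose that $F$ satisfies the $p$th ridge bound with $\delta$, and that, for some $s\ge0$,
\begin{equation}\label{stab}
\widetilde F(u,v)\ge F(ue^{-s},ve^{-s})-s\quad\text{for all}\quad u,v\in(0,1].
\end{equation}
Then $\widetilde F$ satisfies that bound with $\delta+K_2s$. For $p=1$, substitution into~\eqref{r1} gives $K_2=2b+1$. For $p=2$, put $\alpha_0=\min\{\alpha,2-\alpha\}$ and use~\eqref{r2} at $we^{-s/\alpha_0}$, which gives $K_2=2/\alpha_0+1$.

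\medskip\noindent\emph{Part (1).}
It suffices to show that $\Delta_p(q,\eta)\to0$ when $(q,\eta)\to(0,0)$. The envelope bound is given by~\eqref{near}. Under (TC), the ridge bound is given by~\eqref{tc}. In the other two cases, $F_q^*$ satisfies the ridge bound with a vanishing $\delta$, by the proofs of Theorems~\ref{t:1} and~\ref{t:2}. Bound~\eqref{stab} holds with $F=F_q^*$, $\widetilde F=F_{x,y}$ and $s=|\log(x/\varphi^*(q))|$. By (I), $s\to0$ uniformly over the rectangles in the definition of $\Delta_p(q,\eta)$.

\medskip\noindent\emph{Part (2).}
We work on $\Omega_n$ with $n$ large. Put $q'=qe^\eps$, $\rho'=\Pi^*(q')\ge\rho$, and $(x,y)=e^\eps(\varphi_n^*(q),\psi_n^*(q))$, so that $xy=(q')^2$. We have $\Pi^*(qe^{-\eps})\ge(1-4\eps-\omega_n)\rho'$. Lemma~\ref{l:3} therefore gives
\[
(1-5\eps-\omega_n)\rho'\le\Pi_n^*(q)\le C(x,y)+\eps\rho'\le(1+\eps)\rho' .
\]
This chain has three consequences. First, $C(x,y)\ge(1-6\eps-\omega_n)\rho'$, so $d_p(F_{x,y})<\delta_n$. Second, $k/2\le N\le2k$, because $\rho'/\rho\to1$. Third, $\Pi_n^*(q)/C(x,y)=1+O(\eps+\omega_n)$.

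Evaluate~\eqref{sand} at $(u\varphi_n^*(q),v\psi_n^*(q))$ and divide by $\Pi_n^*(q)$. Uniformly in $u,v\in(0,1]$, we obtain
\[
F_{x,y}(ue^{-2\eps},ve^{-2\eps})-O(\eps+\omega_n)\le F_{q,n}^*(u,v)\le F_{x,y}(u,v)+O(\eps+\omega_n),
\]
with absolute implied constants. By stability, $F_{q,n}^*$ satisfies the hypotheses of Lemma~\ref{l:1} with $\delta=K_3\delta_n$, for a non-random constant $K_3\ge1$.

Given the data, each complete group is a sample without replacement from $F_{q,n}^*$. By Lemma~\ref{l:2} and the bound $h(K_3\delta_n)\le K_3h(\delta_n)$, the capped minimum of the group has conditional mean absolute error $O(m^{-p}+mh(\delta_n))$. The incomplete group, if any, contributes at most $Tm/N=O(m\eps)$ to the error of~\eqref{est}. The triangle inequality completes the proof of part~(2).

\medskip\noindent\emph{Part (3).}
Let $T=2+K_0\lambda_0$. On $\Omega_n$, by~\eqref{mass}, the conditional probability that the minimum of some complete group exceeds $T$ is at most $2k\exp(-c_0m\lambda_0^{1/p})\to0$. Outside this event, $\widehat\kappa_\infty^*$ and $\widehat\kappa_T^*$ differ only through the incomplete group.

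The minimum of that group is at most the ratio at one of its members, chosen at random. Given the data, this member has cdf $F_{q,n}^*$. Since $F_{q,n}^*\ge1/N$ at every sample point, its ratio is at most $2(\log N)/R$, and $1/R=O_{\PP}(1)$ by~\eqref{corner}. The two estimators thus differ by $O_{\PP}(m(\log k)/k)=O_{\PP}(m\eps)$, and part~(2) applies.\qed

\subsection{Proof of Theorem~\ref{t:4}}

On $\Omega_n$, bound~\eqref{sand2} and the definition of $\omega_n$ give
\[
\frac{\Pi_n^*(qw)}{\Pi^*(qe^\eps)}=w^{\kappa^*}+O(\eps+\omega_n),\qquad w\in\{1/2,1\}.
\]
Dividing one relation by the other and taking logarithms proves the theorem.\qed

\end{document}
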